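# Continuity of Conditional Subentropy: Sharp Dimension-Free Bounds and the Exact Classical–Quantum Modulus at Small Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional subentropy bounds the error of quantum state discrimination using spectral data alone. Patil showed that it has Lipschitz constant one on classical–quantum states. He left open its modulus of continuity there and its Lipschitz constant on general states. We determine the optimal dimension-free classical–quantum modulus at every trace distance. For each number of labels, we also find the exact modulus at all distances below an absolute constant, with side information of unrestricted dimension. With $n\ge3$ labels and sufficiently small distance, this modulus exceeds that of unconditional subentropy, in contrast to the Shannon and von Neumann cases. The extremal examples then have about $\sqrt n$ likely labels. On general bipartite states, the optimal dimension-free Lipschitz constant is the maximum of an explicit function of one variable, numerically $1.2522$.

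## 1. Introduction

### 1.1. Subentropy and perturbations of the state

The subentropy $Q$ of Jozsa, Robb, and Wootters [1] is a spectral lower bound on the accessible information of pure-state ensembles. Its conditional version $Q(A|B)=Q(\rho_{AB})-Q(\rho_B)$ was studied by Datta, Dorlas, Jozsa, and Benatti [2]. Consider a classical–quantum (CQ) state with $n$ labels and minimum discrimination error $u$. Patil [3] proved the sharp bound $Q(X|B)\le\Phi_n(u)$, where
$$
\Phi_n(u)=Q\Bigl(1-u,\frac u{n-1},\ldots,\frac u{n-1}\Bigr).
$$

Applying this bound to an approximately known state requires a continuity estimate. Patil showed that the optimal Lipschitz constant on CQ states is one, and asked for the optimal bound at a prescribed distance [3, Sections 4.2 and 7]. For general bipartite states, his results place the constant above one and at most two.

There is a natural guess for the CQ modulus. Up to distance $1-1/n$, the curve $\Phi_n$ is the modulus of unconditional subentropy in dimension $n$ [3,4]. For entropy, conditioning a classical variable does not change the modulus, whether the side information is classical [6] or quantum [7]. We show that this guess fails for every $n\ge3$, although it is correct in the limit of many labels.

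### 1.2. Notation and the main theorems

All systems are finite dimensional, logarithms are natural, and $D(\rho,\sigma)=\|\rho-\sigma\|_1/2$. We use the formula [3,9]
$$
Q(\rho)=\int_0^\infty\Bigl[\frac1{1+t}-\frac1{\det(I+t\rho)}\Bigr]\frac{dt}{t^2}.
$$
A CQ state is a direct sum $\rho=\bigoplus_{x=1}^n\rho_x$ of positive blocks of total trace one, and $\rho_B=\sum_x\rho_x$. Define
$$
\Omega_n(\delta)=\sup\bigl\{|Q(X|B)_\sigma-Q(X|B)_\rho|:\ D(\rho,\sigma)\le\delta\bigr\}.
$$
The supremum runs over CQ states with $n$ labels and over all dimensions of $B$. For $0\le\delta\le1$ and $1\le k<n$, put
$$
\Phi_\infty(\delta)=\lim_{n\to\infty}\Phi_n(\delta)=\int_0^\infty\Bigl[\frac1{1+t}-\frac{e^{-\delta t}}{1+(1-\delta)t}\Bigr]\frac{dt}{t^2},
$$
$$
\Gamma_{n,k}(\delta)=\int_0^\infty\Bigl(1+\frac{(1-\delta)t}k\Bigr)^{-k}\Bigl[\Bigl(1+\frac{\delta t}{n-k}\Bigr)^{-(n-k)}-e^{-\delta t}\Bigr]\frac{dt}{t^2},\tag{1}
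$$
and $\Gamma_n=\min_k\Gamma_{n,k}$. The choice $k=1$ gives $\Phi_\infty-\Gamma_{n,1}=\Phi_n$.

**Theorem 1 (Dimension-free CQ modulus).** *For all $n\ge2$ and $0\le\delta\le1$,*
$$
\Phi_\infty(\delta)-\Gamma_n(\delta)\le\Omega_n(\delta)\le\Phi_\infty(\delta).
$$
*The lower bound is approached by classical distributions. For $n\ge4$ the two bounds differ by at most $2\delta^2/n$. In particular, $\sup_n\Omega_n=\Phi_\infty$.*

At small distances the lower bound is exact.

**Theorem 2 (Exact CQ modulus at small distances).** *There is an absolute constant $\delta_0>0$ such that*
$$
\Omega_n(\delta)=\Phi_\infty(\delta)-\min_{1\le k<n}\Gamma_{n,k}(\delta)\qquad(n\ge2,\ 0\le\delta\le\delta_0).
$$
*For $n=2$ the right side is $\Phi_2(\delta)$. For fixed $n\ge3$ and $\delta\downarrow0$, every minimizing $k$ eventually equals $\lfloor\sqrt n\rfloor$ or $\lceil\sqrt n\rceil$, and*
$$
\Omega_n(\delta)-\Phi_n(\delta)=\frac{\delta^2\log(1/\delta)}{2(n-1)}+O(\delta^2).
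$$

The last result allows entanglement. Let $Z$ be exponential with mean one, and set
$$
K(p)=\mathbb E\frac{pZ}{pZ+1-p},\qquad
\Lambda=\max_{0\le p\le1}\frac{1+K(p)+\sqrt{(1+K(p))^2-4pK(p)}}2.\tag{2}
$$
Numerically, $\Lambda\approx1.2522$, with the maximum near $p=0.64$.

**Theorem 3 (Optimal quantum Lipschitz constant).** *Any two states on a common bipartite space satisfy*
$$
|Q(A|B)_\sigma-Q(A|B)_\rho|\le\Lambda\,D(\rho,\sigma).
$$
*No smaller constant is valid in all dimensions.*

### 1.3. Methods and relation to earlier work

Zhang, Zhang, and Ma [5, Theorem 3.6] obtained the bound $\Phi_\infty(\delta)\le\delta-\delta^2/2$ for unconditional subentropy. Theorem 1 extends it to arbitrary quantum side information and improves Patil's linear bound at every positive distance.

The sharp bound for conditional entropy of Berta, Costa Rico, Kossmann, Lami, and Zeiss [7] rests on data processing, which fails for subentropy [3,8]. We instead compare determinants at each value of the integration parameter, as Patil did for subadditivity. The main new ingredient is Proposition 6, which controls perturbations that rotate the signal states.

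The gradient formulas and the convexity of the pinching gain come from [3, Section 3.1 and Appendix B]. The Gram construction used there goes back to Montanaro [10]. We adapt these tools to states of trace less than one, treating the missing mass as infinitely spread out. The same limit appears in [5].

Section 2 collects these tools. Sections 3, 4, and 5 prove the three theorems in order. The appendix solves a classical minimization problem.

## 2. Representations for subnormalized states

A *substate* is a positive semidefinite matrix of trace at most one. Vectors are identified with diagonal matrices and scalars with $1\times1$ matrices. We write $|a|=\sum_xa_x$, and $\mathbf u_k$ is the uniform probability vector of length $k$.

Let $g$ be a standard complex Gaussian vector. Put $\psi(y)=y-\log(1+y)$ and $h(M)=\operatorname{Tr}\psi(M)$. For a substate $M$, define
$$
T_M=g^*Mg+1-\operatorname{Tr}M,\qquad
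L_M(t)=\mathbb Ee^{-tT_M}=\frac{e^{-t(1-\operatorname{Tr}M)}}{\det(I+tM)}=e^{-t+h(tM)},
$$
$$
F(M)=\mathbb E[T_M\log T_M]=\int_0^\infty\bigl(L_M(t)-e^{-t}\bigr)\frac{dt}{t^2}.
$$
The last identity follows by averaging $y\log y-y+1=\int_0^\infty[e^{-ty}-e^{-t}+(y-1)te^{-t}]t^{-2}dt$. The function $F$ is strictly convex and depends only on the nonzero eigenvalues. On states, $Q=F(1)-F$.

**Lemma 4 (Gradient and eigenvalue bounds).** *On substates, $F$ has the continuous gradient*
$$
K(M)=\int_0^\infty L_M(t)\,M(I+tM)^{-1}dt=\mathbb E\frac{M^{1/2}gg^*M^{1/2}}{T_M}.
$$
*It is positive and has trace at most one, with equality on states. The eigenvalue of $K(M)$ corresponding to an eigenvalue $r$ of $M$ lies between*
$$
K(r)\quad\text{and}\quad\bar K(r):=\mathbb E\frac{rZ}{rZ+(1-r)Z'},
$$
*where $Z'$ is an independent copy of $Z$. Both functions increase with $r$. At $r=1-u$, both equal $1-u\log(1/u)+O(u)$ as $u\downarrow0$.*

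*Proof.* For $\operatorname{Tr}M<1$, differentiate under the integral. The second expression follows from $1/T=\int_0^\infty e^{-tT}dt$. Its integrand has trace at most one, so dominated convergence extends the formula to all substates.

The eigenvalue in question is $\mathbb E[rZ/(rZ+Y)]$. Here $Y$ is independent of $Z$ and is a convex combination of the constant $1-r$ and of variables distributed as $(1-r)Z'$. Convexity in $Y$ gives both bounds. The expansions follow from
$$
1-K(1-u)=\int_0^\infty\frac{u\,e^{-ut}\,dt}{1+(1-u)t},\qquad
1-\bar K(1-u)=\int_0^\infty\frac{u\,dt}{(1+ut)^2(1+(1-u)t)}.\qquad\square
$$

In particular, $F$ is increasing, and
$$
\Phi_\infty(\delta)=F(1)-F(1-\delta),\qquad\Phi_2'(u)=2\bar K(1-u)-1.\tag{3}
$$

For CQ substates, let $f(\rho)=F(\rho_B)-F(\rho)$. On states this is $Q(X|B)$. For positive CQ operators of any trace, let
$$
J(\rho)=h(\rho_B)-h(\rho)=\sum_x\log\det(I+\rho_x)-\log\det(I+\rho_B).
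$$
We write $K_x(\rho)$ for block $x$ of $K(\rho)$.

**Lemma 5 (Monotonicity; after Patil [3]).** *The gradient of $J$ in each block lies between $0$ and $\psi'(\|\rho_B\|)I$. The gradient $K(\rho_B)-K_x(\rho)$ of $f$ in block $x$ lies between $0$ and $K(\rho_B)$. Hence $J$ and $f$ are nonnegative and increasing.*

*Proof.* The gradient of $J$ is $(I+\rho_x)^{-1}-(I+\rho_B)^{-1}$, and $0\le\rho_x\le\rho_B$. This gives the first claim and $J\ge J(0)=0$. Thus $L_\rho\le L_{\rho_B}$. Operator monotonicity of $M(I+tM)^{-1}$ now gives $K_x(\rho)\le K(\rho_B)$. $\square$

## 3. Determinant inequalities and the dimension-free modulus

### 3.1. A bound for logarithmic determinants

Two classical distributions at distance $\delta$ have a common part of mass $1-\delta$. Quantum states need not have one. The following inequality takes its place.

**Proposition 6 (Logarithmic determinant inequality).** *Let $\sigma,\rho$ be positive CQ operators with $\sigma_x\le\rho_x+\delta_xI$, where $\delta_x\ge0$. Fix a unit vector $|0\rangle$, and put $a_x=\langle0|\sigma_x|0\rangle$ and $q_x=(a_x-\delta_x)_+$. Then*
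$$
h(\sigma)+J(\rho)\ge\psi(|q|).
$$

*Proof.* Both $h$ and $J$ are increasing, so we may discard labels with $q_x=0$. We suppress the label where possible.

*Reduction to vectors.* The vector $w=\sigma_x|0\rangle/\sqrt{a_x}$ satisfies $ww^*\le\sigma_x\le\rho_x+\delta_xI$. Recall that $ww^*\le RR^*$ implies $w=Ry$ for some $\|y\|\le1$ [11]. Hence $w=\rho_x^{1/2}y+\sqrt{\delta_x}\,y'$ with $\|y\|^2+\|y'\|^2\le1$, and $y\ne0$ because $q>0$. Put $v=\rho_x^{1/2}y/\|y\|$. Then $vv^*\le\rho_x$, and Cauchy–Schwarz gives $ww^*\le vv^*+\delta_xI$.

We may therefore assume $\sigma_x=ww^*$ and $\rho_x=vv^*$. Write $p=\|w\|^2\ge q$ and $r=\|v\|^2$. Choose the phase of $v$ so that $v_0=\langle0|v\rangle\ge\sqrt q$.

*An inequality for one label.* We claim that
$$
q^2\le\theta p^2+\frac{(v_0^2-\theta r)^2}{1-\theta}\qquad(0\le\theta<1).\tag{4}
$$
We may suppose $q^2>\theta p^2$. Write $v=v_0|0\rangle+v_1|1\rangle$ with $v_1\ge0$ and a unit vector $|1\rangle\perp|0\rangle$, enlarging the space if necessary. Put $w_0=\sqrt a$, $w_1=\operatorname{Re}\langle1|w\rangle$, and $d=w_0^2-w_1^2$. Testing $ww^*\le vv^*+\delta_xI$ on $\sqrt{1-\theta}\,|0\rangle\pm\sqrt\theta\,|1\rangle$ gives
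$$
\bigl(\sqrt{1-\theta}\,v_0\pm\sqrt\theta\,v_1\bigr)^2\ge m_\pm:=q-\theta d\pm2\sqrt{\theta(1-\theta)}\,w_0w_1.
$$
Since $4w_0^2w_1^2\le p^2-d^2$,
$$
m_+m_-\ge\theta(q-d)^2+(1-\theta)(q^2-\theta p^2)>0.
$$
Also $q>\theta p\ge\theta d$, so both $m_\pm$ are positive. Multiplying the two tested inequalities proves (4).

*Nearly orthogonal signals.* Let $c_x=v_{x0}^2/r_x$. Taking $\theta=c$ in (4), or using $q\le p$ if $c=1$, gives $p\ge q/\sqrt c$. Since $\psi(y)/y^2$ decreases, $\psi(p)\ge c\,\psi(q/c)$. If $\sum_xc_x\le1$, Jensen's inequality and $\psi(0)=0$ already give $h(\sigma)\ge\psi(|q|)$.

*A rescaled Gram matrix.* Suppose now that $\sum_xc_x>1$. For $s\ge0$, let $\pi_x(s)$ be the least positive root of
$$
\pi\,[\,r(1+s)+s(1-\pi)\,]=v_0^2(1+s\pi).\tag{5}
$$
The left side is smaller at $\pi=0$ and at least as large at $\pi=1$, so the root lies in $(0,1]$. By the quadratic formula it is continuous in $s$, equals $c$ at $s=0$, and tends to zero as $s\to\infty$. Choose $s>0$ with $\sum_x\pi_x=1$. There are at least two labels, so each $\pi_x<1$.

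Let $G$ be the Gram matrix of the $v_x$. Let $S$ be positive and diagonal with $S_x^2=(1+s\pi_x)/(1+r_x)$, and define $G'$ by $I+G'=S(I+G)S$. The diagonal entries of $G'$ are $s\pi_x$, so
$$
J(\rho)=\sum_x\log(1+s\pi_x)-\log\det(I+G')=\operatorname{Tr}\psi(G')-\sum_x\psi(s\pi_x).
$$
With $\zeta_x=S_xv_{x0}$, we have $I+G'\ge S^2+\zeta\zeta^*$. Equation (5) says that $1+s-S_x^2=\zeta_x^2/\pi_x$. Testing on the vector $(\pi_x/\zeta_x)_x$ shows that $G'$ has an eigenvalue at least $s$. Since $\psi\ge0$ on $(-1,\infty)$,
$$
J(\rho)\ge\psi(s)-\sum_x\psi(s\pi_x).\tag{6}
$$

*Conclusion.* It remains to show, for each label, that
$$
\psi(p)-\psi(s\pi)\ge\pi\,[\psi(z)-\psi(s)],\qquad z=q/\pi.\tag{7}
$$
Indeed, summing (7) and adding (6) gives $h(\sigma)+J(\rho)\ge\sum_x\pi_x\psi(q_x/\pi_x)\ge\psi(|q|)$.

If $z\le s$, then (7) holds because $p\ge\pi z$ and $\psi(\pi z)-\pi\psi(z)$ decreases in $z$.

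If $z>s$, put $\tau=(1+s\pi)/(1+s)>\pi$ and $\theta=\pi/\tau$. Equation (5) reads $v_0^2-\theta r=s\pi(1-\theta)$. Thus (4) gives
$$
p\ge P(z):=\sqrt{\pi^2s^2+\pi\tau(z^2-s^2)}.
$$
On $[s,\infty)$ we have $P(z)\ge\pi z$, so $P'=\pi\tau z/P\le\tau$. Since $1+P(s)=\tau(1+s)$, it follows that $1+P(z)\le\tau(1+z)$. Therefore
$$
\frac d{dz}\psi(P(z))=\frac{\pi\tau z}{1+P(z)}\ge\pi\psi'(z).
$$
Integrating from $s$ proves (7). $\square$

### 3.2. Continuity at each value of the parameter

The upper bound in Theorem 1 holds before integration.

**Proposition 7 (Pointwise continuity bound).** *If $\rho,\sigma$ are CQ states with $D(\rho,\sigma)\le\delta\le1$, then at every $t\ge0$,*
$$
(L_{\sigma_B}-L_\sigma)-(L_{\rho_B}-L_\rho)\le L_1-L_{1-\delta}.\tag{8}
$$

*Proof.* After multiplication by $e^t$, the left side is
$$
e^{h(t\sigma_B)}-e^{h(t\sigma)}-e^{h(t\rho)}\bigl(e^{J(t\rho)}-1\bigr).
$$
Replace both $h(t\sigma)$ and $h(t\rho)$ by their minimum. This gives the upper bound $e^{h(t\sigma_B)}-e^m$, where
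$$
m=\min\{h(t\rho_B),\ h(t\sigma)+J(t\rho)\}.
$$
Write $\|\sigma_B\|=1-\varepsilon$.

Suppose first that $\varepsilon\ge\delta$. The marginal of $(1-s)\rho+s\sigma$ has norm at most $1-s\delta$. At this point, the gradients of $\rho\mapsto h(t\rho_B)$ and $\rho\mapsto J(t\rho)$ lie between $0$ and $t\psi'(t(1-s\delta))I$. Since $\operatorname{Tr}(\sigma-\rho)_+\le\delta$, integration over $s$ gives
$$
h(t\sigma_B)-m\le\psi(t)-\psi(t(1-\delta)).
$$
Together with $h(t\sigma_B)\le\psi(t)$, this proves (8).

Suppose next that $\varepsilon<\delta$, and put $\xi=(1-\varepsilon-\delta)_+$. Apply Proposition 6 to $t\sigma$ and $t\rho$, with a top eigenvector of $\sigma_B$ and $\delta_x=t\operatorname{Tr}(\sigma_x-\rho_x)_+$. Since also $\|\rho_B\|\ge\xi$, we get $m\ge\psi(t\xi)$. It remains to prove
$$
L_{\sigma_B}+(L_{1-\delta}-L_\xi)\le L_1.
$$

Let $\varepsilon'=\min\{\varepsilon,1/2\}$. The vector $(1-\varepsilon',\varepsilon')$ majorizes the spectrum of $\sigma_B$, so $L_{\sigma_B}\le L_{(1-\varepsilon',\varepsilon')}$. The function $y\mapsto L_{y_+}(t)$ is convex and nondecreasing, so $L_{1-\delta}-L_\xi\le L_{1-\varepsilon'}-L_{1-2\varepsilon'}$. With $y=t\varepsilon'$ and $N=1+t-y$, it is therefore enough to show
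$$
\frac1N\Bigl(\frac1{1+y}+e^{-y}\Bigr)\le\frac1{N+y}+\frac{e^{-2y}}{N-y}.
$$
By Cauchy–Schwarz the right side is at least $(1+e^{-y})^2/(2N)$. The claim now follows from $e^{-2y}\ge(1-y)/(1+y)$. $\square$

### 3.3. A family of classical examples

In the examples, $B$ is constant under $\sigma$. Under $\rho$, the mass of the unlikely labels is moved to many new values of $B$.

*Proof of Theorem 1.* Integrating (8) against $dt/t^2$, in both orders of the two states, gives the upper bound.

For the lower bound, put $j=n-k$,
$$
a=\bigl((1-\delta)\mathbf u_k,\ \delta\mathbf u_j\bigr),\qquad q=\bigl((1-\delta)\mathbf u_k,\ 0\bigr),\tag{9}
$$
so that $\Gamma_{n,k}(\delta)=F(a)-F(q)$. The states
$$
\sigma=\operatorname{diag}(a)\otimes|0\rangle\langle0|,\qquad
\rho=\operatorname{diag}(q)\otimes|0\rangle\langle0|+\frac\delta m\sum_{i=1}^m|n\rangle\langle n|\otimes|i\rangle\langle i|
$$
are at distance $\delta$. Since $F(\rho)\ge F(q)$,
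$$
f(\sigma)-f(\rho)=\Phi_{m+1}(\delta)-F(a)+F(\rho)\ge\Phi_{m+1}(\delta)-\Gamma_{n,k}(\delta).\tag{10}
$$
Let $m\to\infty$ and optimize $k$.

Finally,
$$
L_a-L_q=L_a\bigl(1-e^{-j\psi(\delta t/j)}\bigr)\le L_a\frac{\delta^2t^2}{2j}.\tag{11}
$$
For $n\ge4$ and $k=\lfloor n/2\rfloor$, every entry of $a$ is at most $1/2$. Then $L_a\le(1+t/2)^{-2}$, and $\Gamma_{n,k}\le\delta^2/j\le2\delta^2/n$. $\square$

## 4. The exact modulus at small distances

### 4.1. A tangent bound and a classical minimum

To match the examples, we must show that neither a mixed marginal $\sigma_B$ nor a rotation of the signals can help. Rotations are controlled by a tangent plane in the space of Gram matrices.

**Lemma 8 (Tangent at identical pure signals).** *Let $\rho$ be a CQ substate with $v_xv_x^*\le\rho_x$, and let $|0\rangle$ be a unit vector. If $q\ge0$ and $0<\xi=|q|\le1$, then*
$$
f(\rho)\ge F(\xi)-F(q)+\sum_xE_x,
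$$
*where*
$$
E_x=2K(\xi)\bigl(\sqrt{q_x}\operatorname{Re}\langle0|v_x\rangle-q_x\bigr)-K_x(q)\bigl(\|v_x\|^2-q_x\bigr).
$$

*Proof.* Let $G$ be the Gram matrix of the $v_x$. Lemma 5 gives $f(\rho)\ge C(G):=F(G)-F(\operatorname{diag}G)$. As in [3, Section 3.1], averaging over the phases of the coordinates of $g$ yields
$$
C(G)=\mathbb E\bigl[T_G\log(T_G/T_{\operatorname{diag}G})\bigr].
$$
This is convex in $G$, because $y\log(y/z)$ is jointly convex. Take the tangent at $G_0=(\sqrt{q_xq_y})_{x,y}$, where $K(G_0)=K(\xi)G_0/\xi$. The result follows from
$$
\frac{\operatorname{Tr}G_0G}\xi=\frac1\xi\Bigl\|\sum_x\sqrt{q_x}\,v_x\Bigr\|^2\ge2\sum_x\sqrt{q_x}\operatorname{Re}\langle0|v_x\rangle-\xi.\qquad\square
$$

The next lemma is proved in Appendix A.

**Lemma 9 (Classical minimum).** *There is an absolute constant $\delta_1>0$ with the following property. If $0\le\delta\le\delta_1$, $a$ is a probability vector of length $n\ge2$, $0\le q\le a$, and $|a-q|\ge\delta$, then $F(a)-F(q)\ge\Gamma_n(\delta)$.*

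We also need a bound on the growth of $\Gamma_n$. Since $L_q\le L_a$, we have $K_x(q)\le K_x(a)$ whenever $q\le a$. For the vectors (9), this gives $\Gamma_{n,k}'(\delta)=K_n(a)-K_1(a)+K_1(q)\le\bar K(\delta)$. Hence
$$
\Gamma_n(\delta)\le\Gamma_n(\delta')+\tfrac12(\delta-\delta')\qquad(0\le\delta'\le\delta\le\tfrac12).\tag{12}
$$

### 4.2. Optimality of the examples

*Proof of Theorem 2.* Let $D(\rho,\sigma)\le\delta$ with $\delta>0$, and put $\Delta=f(\sigma)-f(\rho)$ and $\ell=\log(1/\delta)$. All implied constants are absolute, and $\delta$ is taken below a sufficiently small absolute constant. We must show $\Delta\le\Phi_\infty(\delta)-\Gamma_n(\delta)$. The right side is at least $\Phi_n(\delta)\ge\Phi_2(\delta)$. By (3) and Lemma 4, we may therefore assume
$$
\Delta\ge\Phi_2(\delta)=\delta-\delta^2\ell+O(\delta^2).
$$

*The marginal is nearly pure.* Write $\|\sigma_B\|=1-\varepsilon$. If $\varepsilon>7\delta/4$, then Lemmas 4 and 5, applied along the segment from $\rho$ to $\sigma$, give
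$$
\Delta\le\delta\int_0^1\bar K\bigl(1-(\tfrac34+s)\delta\bigr)\,ds=\delta-\tfrac54\delta^2\ell+O(\delta^2).
$$
This is a contradiction, so $\varepsilon\le7\delta/4$.

Let $|0\rangle$ be a top eigenvector of $\sigma_B$ and $\Pi=I-|0\rangle\langle0|$. Put
$$
a_x=\langle0|\sigma_x|0\rangle,\qquad w_x=\sigma_x|0\rangle/\sqrt{a_x},\qquad b_x=\|\Pi w_x\|^2,\qquad\delta_x=\operatorname{Tr}(\sigma_x-\rho_x)_+,
$$
with $w_x=0$ if $a_x=0$. Since $w_xw_x^*\le\sigma_x$, we have $|b|\le\varepsilon$ and $F(\sigma)\ge F(a+b)$. Convexity and majorization give
$$
f(\sigma)\le F(1-\varepsilon,\varepsilon)-F(a)-\sum_xK_x(a)b_x.\tag{13}
$$

Choose $d_x\in[\min\{a_x,\delta_x\},a_x]$ with $|d|=\delta$. Put $q=a-d$ and $\xi=|q|=1-\varepsilon-\delta$. If $q_x>0$, then $d_x\ge\delta_x$. We will choose vectors $v_x$ in Lemma 8 so that
$$
E_x\ge-K_x(a)b_x-O(\delta b_x).\tag{14}
$$
When $q_x=0$, take $v_x=0$. For the remaining labels, fix an absolute $\eta\in(0,1/4)$ with $K(1-2\eta)\ge7/8$. Call $x$ *heavy* if $a_x\ge1-\eta$, and *light* otherwise.

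*The heavy label.* At most one label is heavy. Let $d_*$ be its value of $d_x$, or zero if there is none. For this label take $v_x=\sqrt{q_x/a_x}\,w_x$, and obtain $\rho'$ from $\rho$ by replacing $\rho_x$ with $v_xv_x^*$. Then $\rho'$ is a substate, because $\|v_x\|^2\le\operatorname{Tr}\sigma_x-d_*\le\operatorname{Tr}\rho_x$. Also $E_x\ge-K_x(q)b_x$, so (14) holds.

Between $\rho$ and $\rho'$, the heavy block has an eigenvalue at least $1-2\eta$. The gradient of $f$ in that block is therefore positive with trace at most $1-K(1-2\eta)\le1/8$. Since $v_xv_x^*-\rho_x\le(\sigma_x-\rho_x)_+$,
$$
f(\rho')\le f(\rho)+d_*/8.\tag{15}
$$
If no label is heavy, put $\rho'=\rho$.

*The light labels.* Define the absolute constant $c\in(0,1/2)$ by $\bar K(1-\eta)=1-2c$. Then $K_x(q)\le1-2c$ for light $x$, and $K(\xi)\ge1-c$ for small $\delta$.

Fix a light label with $q_x>0$, and put $r=\langle0|\rho_x|0\rangle\ge q_x$. The matrix $H=\rho_x-\sigma_x+d_xI$ satisfies $0\le H\le2\delta I$. Thus $\|H|0\rangle\|^2\le2\delta(r-q_x)$, and
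$$
\|\Pi\rho_x|0\rangle\|\le\sqrt{a_xb_x}+\sqrt{2\delta(r-q_x)}.
$$
Set $\omega=1-q_x/r$, $\lambda=1+c\omega$, and $v_x=\lambda\sqrt{q_x}\,\rho_x|0\rangle/r$. Since $\lambda^2\le r/q_x$, we have $v_xv_x^*\le\rho_x$ and
$$
\sqrt{q_x}\,\|\Pi v_x\|\le\sqrt{a_xb_x}+\sqrt{2\delta q_x\omega}.
$$
With $\kappa=K_x(q)/q_x$, it follows that
$$
\begin{aligned}
E_x&=cq_x\omega\bigl[2K(\xi)-(2+c\omega)K_x(q)\bigr]-\kappa q_x\|\Pi v_x\|^2\\
&\ge c^2q_x\omega-\kappa\bigl(\sqrt{a_xb_x}+\sqrt{2\delta q_x\omega}\bigr)^2.
\end{aligned}\tag{16}
$$

Now $\kappa=\int_0^\infty L_q(t)(1+tq_x)^{-1}dt$, and
$$
\frac{L_q(t)}{1+tq_x}\le\frac{e^{-\delta t}}{(1+t/2)(1+tq_x)}\le\frac1{(1+t/2)(1+ta_x)}.
$$
Hence $\kappa=O(\ell)$ and $\kappa^2a_x=O(1)$. The same estimate and $L_q\le L_a$ give
$$
\kappa a_x-K_x(a)\le\int_0^\infty\frac{L_q(t)}{1+tq_x}\,\frac{ta_xd_x}{1+ta_x}\,dt\le2d_x.
$$
Minimizing (16) over $\sqrt{q_x\omega}$ therefore yields
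$$
E_x\ge-\kappa a_xb_x-\frac{2\delta\kappa^2a_xb_x}{c^2-2\kappa\delta}\ge-K_x(a)b_x-O(\delta b_x),
$$
which is (14).

Apply Lemma 8 to $\rho'$ and combine it with (13)–(15). The terms $K_x(a)b_x$ cancel, leaving
$$
\Delta\le\bigl[F(1-\varepsilon,\varepsilon)-F(\xi)\bigr]-\bigl[F(a)-F(q)\bigr]+\frac{d_*}8+O(\delta\varepsilon).\tag{17}
$$

*The joint term.* Let $\hat q$ be $q$ with its heavy coordinate, if any, restored to $a_x$. Lemma 4 gives $F(\hat q)-F(q)\ge7d_*/8$. Put $a'=a/(1-\varepsilon)$ and $q'=\hat q/(1-\varepsilon)$. The identity $L_{sM}(t)=e^{-t(1-s)}L_M(st)$ gives
$$
\begin{aligned}
F(a)-F(\hat q)&=(1-\varepsilon)\int_0^\infty e^{-t\varepsilon/(1-\varepsilon)}(L_{a'}-L_{q'})\frac{dt}{t^2}\\
&\ge(1-\varepsilon)\bigl[F(a')-F(q')\bigr]-\varepsilon\int_0^\infty(L_{a'}-L_{q'})\frac{dt}t.
\end{aligned}
$$
We have $L_{a'}-L_{q'}\le L_{a'}\sum_xt(a'_x-q'_x)\psi'(ta'_x)$, and only light labels contribute. For each of them, $L_{a'}\le[(1+ta'_x)(1+t\eta/2)]^{-1}$. The last integral is thus at most $2|a'-q'|/\eta=O(\delta)$. Lemma 9 gives $F(a')-F(q')\ge\Gamma_n(\delta-d_*)$. Using (12), which also gives $\Gamma_n(\delta-d_*)\le\delta$, we obtain
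$$
F(a)-F(q)\ge\Gamma_n(\delta)+\tfrac38d_*-O(\delta\varepsilon).\tag{18}
$$

*The marginal term.* By (3), Lemma 4, and $u\log(1/u)\le u\ell+\delta$,
$$
\begin{aligned}
F(1-\varepsilon,\varepsilon)-F(\xi)-\Phi_\infty(\delta)&=\int_0^\varepsilon\bigl[K(1-\delta-u)-\Phi_2'(u)\bigr]du\\
&\le\int_0^\varepsilon\bigl[(u-\delta)\ell+O(\delta)\bigr]du\le-\tfrac18\delta\varepsilon\ell+O(\delta\varepsilon).
\end{aligned}
$$
Substituting this and (18) into (17) gives
$$
\Delta\le\Phi_\infty(\delta)-\Gamma_n(\delta)-\delta\varepsilon\bigl(\ell/8-O(1)\bigr).
$$
For small $\delta$ the last parenthesis is positive. With Theorem 1, this proves the formula for $\Omega_n$.

*The best value of $k$.* Fix $n\ge3$ and let $\delta\downarrow0$. The square bracket in (1) is $\delta^2t^2/(2(n-k))+O(\delta^3t^3)$ for $t\le1/\delta$, and it never exceeds one. For $k\ge2$, (11) also permits dominated convergence. Hence
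$$
\Gamma_{n,1}(\delta)=\frac{\delta^2\ell}{2(n-1)}+O(\delta^2),\qquad
\frac{\Gamma_{n,k}(\delta)}{\delta^2}\to\frac1{2(n+1-k-n/k)}\quad(k\ge2).\tag{19}
$$
An optimal $k$ must eventually be at least two and minimize $k+n/k$. Since $\Omega_n-\Phi_n=\Gamma_{n,1}-\Gamma_n$, the remaining claims follow. $\square$

Taking $m=n$ and $k=2$ in (10), and using (19), shows that classical side information with $n+1$ values already violates the bound $\Phi_n(\delta)$ for $n\ge3$ and small $\delta$.

## 5. The Lipschitz constant for general bipartite states

The gradient of $Q(A|B)$ is $I\otimes K(\rho_B)-K(\rho)$. The optimal Lipschitz constant is the supremum, over states, of the difference between its largest and smallest eigenvalues. The upper bound follows by integrating along segments. For the lower bound, perturb a positive definite state by the difference of the projections onto two extreme eigenvectors. Continuity of $K$ then covers singular states.

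Let $p=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_B$, and let $K_1\ge K_2\ge\cdots$ be those of $K(\rho_B)$. Put $W=I\otimes(K_1I-K(\rho_B))\ge0$. The spectral width of the gradient is at most $\|K(\rho)+W\|$.

We will use that $\Lambda>5/4$. At $p=2/3$, the expression in (2) exceeds $5/4$ exactly when $K(2/3)>15/28$. In terms of the exponential integral, $K(2/3)=1-\frac12\sqrt e\,E_1(\frac12)$. Its alternating series gives
$$
E_1(\tfrac12)<\log2-\gamma+\tfrac12-\tfrac1{16}+\tfrac1{144}<0.561,
$$
where $\gamma$ is Euler's constant. Thus $K(2/3)>0.537>15/28$.

### 5.1. Two operator bounds

For pure states $K(\rho)=\rho$, so the first lemma settles that case. The second reduces mixed states to the first.

**Lemma 10 (Spreading the marginal spectrum).** *Every bipartite state satisfies $\rho+W\le\Lambda I$.*

*Proof.* Put $\mu=\Lambda-K_1>0$. It suffices to show that
$$
\operatorname{Tr}\rho(\Lambda I-W)^{-1}=\frac p\Lambda+\sum_{i\ge2}\frac{\lambda_i}{\mu+K_i}\le1.
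$$
We may assume $u=1-p>0$. Let $\nu=K_1-K(p)\ge0$. By (2), $\Lambda^2-(1+K(p))\Lambda+pK(p)\ge0$, which is equivalent to $p/\Lambda+u/(\mu+\nu)\le1$. For $i\ge2$ we have $K_i\le1-K_1\le\mu$. Hence
$$
\frac1{\mu+K_i}\le\frac1\mu-\frac{K_i}{2\mu^2},\qquad\frac1{\mu+\nu}\ge\frac1\mu-\frac\nu{\mu^2}.
$$
It is therefore enough to prove $\sum_{i\ge2}\lambda_iK_i\ge2u\nu$.

Let $T=\sum_i\lambda_iZ_i$, with independent exponential variables $Z_i$ of mean one. Put
$$
\beta=\frac{pZ_1}{pZ_1+u},\qquad R=\frac T{pZ_1+u}.
$$
Then $R\ge\beta$ and $\mathbb E[R\mid Z_1]=1$, so
$$
\nu=\mathbb E\Bigl[\beta\Bigl(\frac1R-1\Bigr)\Bigr]=\mathbb E\frac{\beta(R-1)^2}R.
$$
Integration by parts gives $K_i=\mathbb E[(Z_i-1)\log T]$. Consequently
$$
\sum_{i\ge2}\lambda_iK_i=\mathbb E\frac{u(R-1)\log R}{1-\beta}
\ge\mathbb E\frac{2u(R-1)^2}{(1-\beta)(1+R)}
\ge\mathbb E\frac{2u\beta(R-1)^2}{(1-\beta^2)R}\ge2u\nu.
$$
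The first inequality compares the logarithmic and arithmetic means. The second uses $R/(1+R)\ge\beta/(1+\beta)$. $\square$

**Lemma 11 (Comparison with the state).** *For a state $\rho$ and a unit vector $\phi$, put $z=\langle\phi|\rho|\phi\rangle$. Then*
$$
\langle\phi|K(\rho)|\phi\rangle\le\max\{z,\ \tfrac16+\tfrac23z\}.
$$

*Proof.* The variable $V=(Z-Z')/(Z+Z')$ is uniform on $[-1,1]$. Symmetrizing in $V$ gives
$$
\bar K(r)=\tfrac12+\alpha(r)\bigl(r-\tfrac12\bigr),\qquad\alpha(r)=\mathbb E\frac{1-V^2}{1-(2r-1)^2V^2}.
$$
The slope $\alpha(r)$ lies in $[2/3,1]$ and increases with $|r-1/2|$.

Let $r_*=\max\{\|\rho\|,1/2\}$. Every eigenvalue $r$ of $\rho$ either equals $r_*$ or is at most $1-r_*$. In both cases $\bar K(r)\le\frac12+\alpha(r_*)(r-\frac12)$. Lemma 4 gives $\langle\phi|K(\rho)|\phi\rangle\le\frac12+\alpha(r_*)(z-\frac12)$, and the claim follows. $\square$

### 5.2. The bound and its sharpness

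*Proof of Theorem 3.* Fix a unit vector $\phi$ and put $z=\langle\phi|\rho|\phi\rangle$. If $z\ge1/2$, Lemmas 10 and 11 give $\langle\phi|K(\rho)+W|\phi\rangle\le\Lambda$.

Suppose $z<1/2$. Let $P=I\otimes|0\rangle\langle0|$, where $|0\rangle$ is a top eigenvector of $\rho_B$, and put $y=1-\langle\phi|P|\phi\rangle$. The ratio $K_i/\lambda_i$ is smallest at $i=1$, and both sequences sum to one. Thus $K_1\le p$ and $\langle\phi|W|\phi\rangle\le py$. The Fuchs–van de Graaf inequality [12] gives
$$
p+y-1=\operatorname{Tr}P(\rho-\phi\phi^*)\le D(\rho,\phi\phi^*)\le\sqrt{1-z}.
$$
Hence $py\le(1+\sqrt{1-z})^2/4\le1-z/2$. By Lemma 11,
$$
\langle\phi|K(\rho)+W|\phi\rangle\le\frac76+\frac z6\le\frac54<\Lambda.
$$
This proves the upper bound.

For sharpness, fix $p\in(0,1)$. Let $\rho=\chi\chi^*$ be pure with marginal spectrum $(p,(1-p)\mathbf u_m)$, where $m$ is large. The gradient has eigenvalue $K_1$ on the vectors in the range of $P$ that are orthogonal to $\chi$. Its spectral width is therefore $\|\rho+W\|$. On the span of $P\chi$ and $(I-P)\chi$, the operator $\rho+W$ has matrix
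$$
\begin{pmatrix}p&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&1-p+K_1-K_2\end{pmatrix}.
$$
As $m\to\infty$, the law of large numbers gives $K_1\to K(p)$, while $K_2\le1/m$. The larger eigenvalue converges to the expression maximized in (2). $\square$

## 6. Discussion

Side information can make subentropy less continuous, even when it is classical. The examples use the large alphabet of $B$ to change the marginal term by nearly $\Phi_\infty(\delta)$. Spreading the common mass over several labels then keeps the opposing change in the joint term small. Theorem 1 shows that the advantage over $\Phi_n$ vanishes as the number of labels grows. Entanglement has a larger effect, since it raises the slope at zero from one to $\Lambda$.

In Patil's discrimination bound for approximately known states [3, Section 6.4], the allowance $\delta$ for state error can now be replaced by $\Phi_\infty(\delta)$. For $\delta\le\delta_0$ it can be replaced by $\Phi_\infty(\delta)-\Gamma_n(\delta)$.

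We have not determined $\Omega_n$ at every distance for fixed $n$. The proof of Theorem 2 needs $\log(1/\delta)$ to exceed an absolute constant, which we have not computed. Beyond that range we have only the two bounds of Theorem 1. Whether its lower bound is exact throughout $[0,1-1/n]$ remains open.

## Appendix A. The classical minimization

*Proof of Lemma 9.* Since $F$ is increasing, we may assume $|a-q|=\delta>0$. Choose $(a,q)$ minimizing $F(a)-F(q)$. By convexity we may take $q$ to be a vertex of $\{0\le q\le a,\ |q|=1-\delta\}$. Then at most one coordinate satisfies $0<q_x<a_x$. Let $r$ be its value, or zero if there is none.

Let $k$ count the coordinates with $q_x=a_x>0$, and put $j=n-k\ge1$. On the other $j$ coordinates, $a$ is constant. Otherwise a small move toward its average there would be feasible and would lower $F(a)$. We have $k\ge1$, since otherwise $1-\delta=r<1/n$.

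The $k$ common coordinates enter $L_a-L_q\ge0$ only through the factor $\exp\sum_x\psi(ta_x)$, so we may equalize them. After reordering,
$$
a=(b,\ldots,b,\ w,\ldots,w),\qquad q=(b,\ldots,b,\ r,0,\ldots,0),
$$
where $b=(1-\delta-r)/k$ and $w=(\delta+r)/j$. Let $\varphi(r)=F(a)-F(q)$ on this family, so that $\varphi(0)=\Gamma_{n,k}(\delta)$. If $0<r<w$, minimality requires $\varphi'(r)=0$ and $\varphi''(r)\ge0$. We rule this out using the Hessian
$$
\nabla^2F(M)[y,z]=\int_0^\infty L_M\Bigl[\sum_i\frac{y_iz_i}{(1+tM_i)^2}+\sum_iy_i\psi'(tM_i)\sum_iz_i\psi'(tM_i)\Bigr]dt.
$$

*The case $j=1$.* With $M_v=(b,\ldots,b,v)$,
$$
\varphi'(r)=\int_r^{r+\delta}\nabla^2F(M_v)\bigl[(0,1),(-\mathbf u_k,1)\bigr]dv\ge\int_r^{r+\delta}\!\!\int_0^\infty L_{M_v}(t)\frac{1-tv}{(1+tv)^2}\,dt\,dv.
$$
Here we used $\psi'(tb)\le1$. The function $(1-tv)/(1+tv)^3$ has integral zero in $t$ and changes sign once, from positive to negative. The remaining factor $(1+tv)L_{M_v}(t)$ is strictly decreasing. Thus $\varphi'(r)>0$.

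*The case $j\ge2$.* Now $r<w\le\delta$, and $\varphi''(r)=\int_0^\infty(L_aA-L_qA')\,dt$, where
$$
\begin{aligned}
A&=\frac1{k(1+tb)^2}+\frac1{j(1+tw)^2}+\bigl(\psi'(tb)-\psi'(tw)\bigr)^2,\\
A'&=\frac1{k(1+tb)^2}+\frac1{(1+tr)^2}+\bigl(\psi'(tb)-\psi'(tr)\bigr)^2.
\end{aligned}
$$
Put $m(t)=\min\{1,t\delta\}$. Then $A-A'\le-\frac12+O(m)$, $A'\le3$, and $0\le L_a-L_q\le mL_a$. Therefore
$$
\varphi''(r)\le\int_0^\infty L_a(t)\bigl[-\tfrac12+O(m(t))\bigr]dt.
$$

If $k\ge2$, then $e^{-t}\le L_a\le(1+t/4)^{-2}$. Hence $\int L_a\ge1$ and $\int mL_a=O(\delta\log(1/\delta))$. If $k=1$, then
$$
\frac{e^{-2\delta t}}{1+t}\le L_a\le\frac1{(1+t/2)(1+\delta t)}.
$$
Hence $\int L_a\ge\log(1/\delta)-O(1)$ and $\int mL_a=O(1)$. In both cases $\varphi''(r)<0$ once $\delta$ is below an absolute constant.

Thus $r=0$, and the minimum equals $\Gamma_{n,k}(\delta)$ for some $1\le k<n$. $\square$
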